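\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Conv}{\operatorname{Conv}}
\newcommand{\D}{\mathsf{D}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\HPhi}{H_{\Phi}}
\newcommand{\IPhi}{I_{\Phi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\defeq}{\triangleq}
\newcommand{\tr}{\operatorname{tr}}

\title{Ribbons under Partial Independence:\\ A Short Proof by Counting Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
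Wang and Gohari determined the points that lie in the hypercontractivity ribbon of every distribution on finite alphabets with a prescribed independence structure, first for $k$-wise independence and later for all hypergraphs. These points also lie in the scalar and matrix $\Phi$-ribbons when $\Phi$ belongs to the corresponding subadditivity class. We give a short, self-contained proof of these results. The inner bound comes from applying Jensen's inequality to a telescoping sum. Its optimality for the hypercontractivity ribbon comes from counting the linear equations that enforce the independence structure. This count replaces both the polynomial construction and the matrices over finite fields used in the earlier proofs.
\end{abstract}

\section{Introduction}
Let $X^n=(X_1,\dots,X_n)$ be random variables on finite alphabets. Their \emph{hypercontractivity (HC) ribbon} is
\begin{equation*}
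\fR(X_1;\dots;X_n)\defeq\Bigl\{\vec\lambda\in[0,1]^n:\ \sum_{i=1}^n\lambda_iI(U;X_i)\le I(U;X^n)\ \text{ for all }U\Bigr\}.
\end{equation*}
It is a simplex for identical nonconstant variables and the whole cube for independent ones. Wang and Gohari \cite{WG1} asked what happens in between: \emph{how much of the cube is guaranteed if only certain subcollections are known to be independent?}

Their main theorem \cite[Theorem 1]{WG1} says that under $k$-wise independence the answer is exactly
\begin{equation*}
\Lambda_k\defeq\Bigl\{\vec\lambda\in[0,1]^n:\ \sum_{i=1}^n\lambda_i\le k\Bigr\},
\end{equation*}
and it gives an error term for arbitrary variables. They extend the inner bound to the $\Phi$-ribbon, for $\Phi$ in the class $\mathscr F$ defined below, and to independence structures given by a hypergraph \cite[Theorems 2 and 3]{WG1}. The region is then a convex hull of incidence vectors. In a sequel \cite{WG2}, they prove the matrix version and show that, for a downward-closed hypergraph, the convex hull is optimal for the HC ribbon. We reprove all of these statements, with the following simplifications.

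First, optimality needs no algebraic construction. The counterexample in \cite{WG1} evaluates a random polynomial over a prime field. For hypergraphs, \cite[Appendix G]{WG2} assigns a matrix over a finite field to each vertex. A probabilistic argument, or a Vandermonde construction, then secures a rank condition on every hyperedge. We observe instead that making $k$ variables uniform on $\{1,\dots,m\}^k$ amounts to $m^k$ linear equations. Hence some $k$-wise independent distribution with uniform marginals has at most $\binom nk m^k$ atoms, and for large $m$ the choice $U=X^n$ finishes the proof. The polynomial example is short too, but the count also covers every hypergraph: only the alphabet sizes change.

Second, the $\Phi$-ribbon bounds in \cite{WG1} quote the fully independent case from Beigi and Gohari \cite[Proposition 11]{BG}. That result is obtained by proving convexity of the $\Phi$-entropy functional by induction, deducing a two-variable inequality and its conditional form, and applying a chain rule. We obtain it from the definition of the class in one displayed line, for scalars and matrices together.

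Finally, sorting $n$ numbers replaces the determination of the vertices of a polytope in \cite{WG1}. It gives the error term as a maximum over $k$-subsets, where \cite{WG1} states a sum.

The tools themselves are known. The count is the standard argument behind Carath\'eodory's theorem, and Koller and Megiddo \cite{KM} used it to build small sample spaces under independence constraints. Our contribution is to notice that it settles the optimality of the ribbon bounds. The conditional Jensen inequality for a Bregman divergence appears, for another purpose, in \cite[Eq.~(6)]{WG2}. The separate results of \cite{WG1} on Zhang--Yeung inequalities, tensorization and (strong) data processing are not treated here.

\section{Preliminaries}
All random variables take finitely many values, and logarithms are natural. We write $[n]=\{1,\dots,n\}$ and $X_S=(X_i)_{i\in S}$, and $\vec e_S\in\{0,1\}^n$ is the incidence vector of $S\subseteq[n]$. Throughout, $k\in[n]$.

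\subsection{$\Phi$-ribbon}
Let $\varphi$ be a continuous convex function on a finite-dimensional convex set $K$ with nonempty interior, and suppose it is differentiable on that interior. Its \emph{Bregman divergence} is defined for interior points $s,t$ by
\begin{equation*}
B(s,t)\defeq\varphi(s)-\varphi(t)-\D\varphi(t)(s-t).
\end{equation*}
In the scalar case, $K$ is an interval and $\varphi=\Phi$.

\begin{definition}
The class $\mathscr F$ consists of the continuous, convex, non-affine functions $\Phi$ on an interval, smooth in its interior, for which $B$ is jointly convex.
\end{definition}

This is condition (ii) in \cite[Definition 1]{WG1}. The $\Phi$-entropy of a $K$-valued random variable $f$ is
\begin{equation}\label{eq:entropy}
\HPhi(f)\defeq\E[\varphi(f)]-\varphi(\E[f])\ge0,
\end{equation}
and the $\Phi$-mutual information is $\IPhi(U;X)\defeq\sum_{u,x}p(u)p(x)\Phi\bigl(\frac{p(u,x)}{p(u)p(x)}\bigr)-\Phi(1)$, whenever the ratios lie in $K$. Replacing $I$ by $\IPhi$ in the HC ribbon defines the $\Phi$-ribbon $\fR_\Phi(X_1;\dots;X_n)$. The HC ribbon is the case $\Phi(t)=t\log t$.

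Put $f_u\defeq p(u|X^n)/p(u)$. Then $\E[f_u]=1$ and $\E[f_u|X_i]=p(u|X_i)/p(u)$, so
\begin{equation}\label{eq:average}
\IPhi(U;X^n)=\sum_up(u)\HPhi(f_u),\qquad \IPhi(U;X_i)=\sum_up(u)\HPhi(\E[f_u|X_i]).
\end{equation}

\subsection{Matrix $\Phi$-entropy}
Now let $K$ be the positive semidefinite cone in the space of $d\times d$ Hermitian matrices, and let $\varphi(A)=\frac1d\tr\Phi(A)$. Then \eqref{eq:entropy} is the matrix $\Phi$-entropy of Chen and Tropp \cite{CT}.

\begin{definition}
The class $\mathscr F_M$ consists of the continuous, convex, non-affine functions $\Phi$ on $[0,\infty)$, twice continuously differentiable on $(0,\infty)$, for which the Bregman divergence of this $\varphi$ is jointly convex for every $d$.
\end{definition}

This is condition (iii) in \cite[Definition 2]{WG1}, after a linear change of variables. The matrix $\Phi$-ribbon $\fR^M_\Phi(X_1;\dots;X_n)$ is the set of $\vec\lambda\in[0,1]^n$ such that
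\begin{equation}\label{eq:matrix}
\sum_{i=1}^n\lambda_i\HPhi(\E[f|X_i])\le\HPhi(f)
\end{equation}
for every positive semidefinite $f=f(X^n)$ of every dimension.

\section{Ribbons under partial independence}

\subsection{$k$-wise independence}
The counterexamples in our theorems come from the following lemma (cf.\ \cite{KM}).

\begin{lemma}\label{lem:count}
Let $\cE$ be a nonempty family of subsets of $[n]$, and let $m_1,\dots,m_n$ be positive integers. There is a random vector $X^n$ such that $X_S$ is uniform on $\prod_{i\in S}[m_i]$ for every $S\in\cE$, and
\begin{equation*}
H(X^n)\le\log N,\qquad\text{where } N\defeq\sum_{S\in\cE}\prod_{i\in S}m_i.
\end{equation*}
\end{lemma}
\begin{proof}
The conditions on the marginals are $N$ linear equations for a function $p$ on $\prod_{i=1}^n[m_i]$. They force $p$ to have total mass one, and the uniform distribution satisfies them. Choose a nonnegative solution $p$ with the smallest support.

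If the support had more than $N$ points, the homogeneous system would have a nonzero solution $v$ vanishing outside it. Changing sign if necessary, $v$ has a negative entry. The largest $t$ with $p+tv\ge0$ would then give a nonnegative solution with smaller support. So $p$ has at most $N$ atoms, and its entropy is at most $\log N$.
\end{proof}

\begin{theorem}[{\cite[Theorem 1]{WG1}}]\label{thm:HC}
Let $\vec\lambda\in[0,1]^n$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\sum_i\lambda_i\le k$, then all random variables $U,X_1,\dots,X_n$ satisfy
\begin{equation*}
\sum_{i=1}^n\lambda_iI(U;X_i)-I(U;X^n)\le\max_{S\subseteq[n]:\,|S|=k}\Bigl(\sum_{i\in S}H(X_i)-H(X_S)\Bigr).
\end{equation*}
The terms in the maximum are nonnegative, so the bound also holds with their sum.
\item If $\sum_i\lambda_i\le k$, then $\vec\lambda\in\fR(X_1;\dots;X_n)$ for all $k$-wise independent $X_1,\dots,X_n$.
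\item If $\sum_i\lambda_i>k$, then $\vec\lambda\notin\fR(X_1;\dots;X_n)$ for some $k$-wise independent $X_1,\dots,X_n$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) For $\vec\lambda\in\Lambda_k$ and numbers $a_1\ge\dots\ge a_n\ge0$,
\begin{equation}\label{eq:sort}
\sum_{i=1}^n\lambda_ia_i\le ka_k+\sum_{i=1}^n\lambda_i(a_i-a_k)\le ka_k+\sum_{i=1}^k(a_i-a_k)=\sum_{i=1}^ka_i.
\end{equation}
Let $S$ index the $k$ largest values of $I(U;X_i)$. By \eqref{eq:sort} and $H(X_S|U)\le\sum_{i\in S}H(X_i|U)$,
\begin{equation*}
\sum_{i=1}^n\lambda_iI(U;X_i)-I(U;X^n)\le\sum_{i\in S}I(U;X_i)-I(U;X_S)\le\sum_{i\in S}H(X_i)-H(X_S).
\end{equation*}

(ii) Under $k$-wise independence, the right side of (i) is zero.

(iii) Apply Lemma \ref{lem:count} to the family of all $k$-subsets, with every $m_i=m$. The resulting variables are $k$-wise independent, and each is uniform on $[m]$. For $U=X^n$,
\begin{equation*}
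\sum_{i=1}^n\lambda_iI(U;X_i)-I(U;X^n)=\sum_{i=1}^n\lambda_i\log m-H(X^n)\ge\Bigl(\sum_{i=1}^n\lambda_i-k\Bigr)\log m-\log\binom nk,
\end{equation*}
which is positive for large $m$.
\end{proof}

\begin{remark}
Our counterexample depends on $\vec\lambda$, as the statement allows. The polynomial example of \cite{WG1} has the additional feature of excluding all $\vec\lambda\notin\Lambda_k$ at once. Appendix \ref{app:bits}, which no theorem here uses, recovers this feature without finite fields.
\end{remark}

For the $\Phi$-ribbon, the next lemma takes the place of the subadditivity of Shannon entropy.

\begin{lemma}\label{lem:jensen}
Let $\Phi\in\mathscr F$ in the scalar case, or $\Phi\in\mathscr F_M$ in the matrix case. If $X_1,\dots,X_\ell$ are mutually independent and $f$ is any $K$-valued random variable on the same probability space, then
\begin{equation*}
\sum_{j=1}^\ell\HPhi(\E[f|X_j])\le\HPhi(f).
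\end{equation*}
\end{lemma}
\begin{proof}
We may assume that $f$ takes values in the interior of $K$: otherwise use $(1-\epsilon)f+\epsilon c$ for an interior point $c$, and let $\epsilon\downarrow0$. Put $g_j=\E[f|X^j]$ for $0\le j<\ell$, so that $g_0=\E[f]$, and put $g_\ell=f$. Then
\begin{equation*}
\HPhi(f)=\sum_{j=1}^\ell\E\bigl[B(g_j,g_{j-1})\bigr]\ \ge\ \sum_{j=1}^\ell\E\bigl[B(\E[f|X_j],\E[f])\bigr]=\sum_{j=1}^\ell\HPhi(\E[f|X_j]).
\end{equation*}
In the first sum, the derivative term of $B$ has mean zero because $\E[g_j|X^{j-1}]=g_{j-1}$, and the other terms telescope. The inequality is Jensen's inequality given $X_j$: we have $\E[g_j|X_j]=\E[f|X_j]$ by the tower property and $\E[g_{j-1}|X_j]=\E[f]$ by independence. In the second sum, the derivative term again has mean zero, which gives the last equality.
\end{proof}

Apply the lemma to each $f_u$ and average as in \eqref{eq:average}. For $\Phi\in\mathscr F$, this gives
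\begin{equation}\label{eq:edge}
\sum_{i\in S}\IPhi(U;X_i)\le\IPhi(U;X^n)\qquad\text{whenever }(X_i)_{i\in S}\text{ are mutually independent.}
\end{equation}

\begin{theorem}[{\cite[Theorem 2]{WG1}}]\label{thm:Phi}
If $\Phi\in\mathscr F$ and $X_1,\dots,X_n$ are $k$-wise independent, then $\Lambda_k\subseteq\fR_\Phi(X_1;\dots;X_n)$.
\end{theorem}
\begin{proof}
Combine \eqref{eq:sort} and \eqref{eq:edge}, with $S$ indexing the $k$ largest values of $\IPhi(U;X_i)$.
\end{proof}

\subsection{Independence prescribed by a hypergraph}\label{sec:hyper}
Say that $X^n$ \emph{obeys} the hypergraph $([n],\cE)$ if $(X_i)_{i\in S}$ are mutually independent for every $S\in\cE$. We assume that $\cE$ contains the empty set, the singletons, and all subsets of its members. Adding these sets imposes no new constraint, and it can only enlarge
\begin{equation*}
F\defeq\{\vec e_S:S\in\cE\}.
\end{equation*}
Thus part (i) below contains \cite[Theorem 3]{WG1} for every hypergraph. Part (ii) is the optimality result of \cite[Theorem 25]{WG2}.

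\begin{theorem}\label{thm:hyper}
Let $\cE$ be as above, and let $\vec\lambda\in[0,1]^n$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\vec\lambda\in\Conv(F)$, then $\vec\lambda\in\fR_\Phi(X_1;\dots;X_n)$ for every $\Phi\in\mathscr F$ and every $X^n$ obeying $\cE$.
\item If $\vec\lambda\notin\Conv(F)$, then $\vec\lambda\notin\fR(X_1;\dots;X_n)$ for some $X^n$ obeying $\cE$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The ribbon is convex, and it contains $F$ by \eqref{eq:edge}.

(ii) As in \cite{WG2}, start from a separating vector $\vec a\in\R^n$, so that
\begin{equation*}
\vec a\cdot\vec\lambda>r\defeq\max_{S\in\cE}\vec a\cdot\vec e_S.
\end{equation*}
We may assume $\vec a\ge0$. Indeed, replacing its negative entries by zero does not decrease $\vec a\cdot\vec\lambda$, and it leaves $r$ unchanged because $\cE$ is closed under subsets.

For $t>0$, apply Lemma \ref{lem:count} with $m_i=\lceil e^{ta_i}\rceil\le2e^{ta_i}$. Then $X^n$ obeys $\cE$, each $H(X_i)\ge ta_i$, and $N\le\sum_{S\in\cE}2^{|S|}e^{tr}\le3^ne^{tr}$. For $U=X^n$,
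\begin{equation*}
\sum_{i=1}^n\lambda_iI(U;X_i)-I(U;X^n)\ge t(\vec a\cdot\vec\lambda-r)-n\log3,
\end{equation*}
which is positive for large $t$.
\end{proof}

\begin{remark}\label{rem:exact}
In \cite{WG2}, further variables are appended to the counterexample so that no subcollection outside $\cE$ is independent. One distribution in Bahadur's form \cite{Bah} does this. Let $Z^n\in\{\pm1\}^n$ be independent of $X^n$, with
\begin{equation*}
p(z^n)=2^{-n}\Bigl(1+2^{-n}\sum_{T\subseteq[n]:\,T\notin\cE}\ \prod_{i\in T}z_i\Bigr)>0.
\end{equation*}
If $S\in\cE$, every $T\notin\cE$ has an element outside $S$. Summing out the coordinates outside $S$ therefore shows that $p$ has total mass one and that $Z_S$ is uniform. If $T\notin\cE$, then $\E[\prod_{i\in T}Z_i]=2^{-n}\ne0=\prod_{i\in T}\E[Z_i]$. So the pairs $(X_i,Z_i)$ are mutually independent exactly on the members of $\cE$. With the same $U$, the mutual informations in the proof are unchanged.
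\end{remark}

\section{Matrix $\Phi$-ribbon}
Lemma \ref{lem:jensen} also gives the matrix inner bounds, which were stated in \cite[Section 5]{WG1} and proved, along with their optimality for $t\log t$, in \cite{WG2}.

\begin{theorem}
Let $\Phi\in\mathscr F_M$, and let $\cE$ and $F$ be as in Section \ref{sec:hyper}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $X_1,\dots,X_n$ are $k$-wise independent, then $\Lambda_k\subseteq\fR^M_\Phi(X_1;\dots;X_n)$.
\item If $X^n$ obeys $\cE$, then $\Conv(F)\subseteq\fR^M_\Phi(X_1;\dots;X_n)$.
\item If $\Phi(t)=t\log t$ and $\vec\lambda\in[0,1]^n\setminus\Conv(F)$, there is an $X^n$, whose independent subcollections are exactly the members of $\cE$, such that in every dimension some $f$ violates \eqref{eq:matrix}.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma \ref{lem:jensen} gives \eqref{eq:matrix} for $\vec\lambda=\vec e_S$ whenever $(X_i)_{i\in S}$ are mutually independent. Part (i) follows by \eqref{eq:sort}, and part (ii) by taking convex combinations.

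For (iii), take the counterexample of Theorem \ref{thm:hyper}(ii) and Remark \ref{rem:exact}. By \eqref{eq:average}, some scalar function $f_u$ violates \eqref{eq:matrix}. Multiplying it by the $d\times d$ identity matrix changes neither side.
\end{proof}

\appendix
\section{One counterexample for all weights}\label{app:bits}
The distribution used below is due to Benjamini, Gurel-Gurevich and Peled \cite[Section 6.5]{BGP}, who used it to maximize the probability that all bits equal one.

\begin{proposition}
For every $k\in[n]$, there are $k$-wise independent binary variables with $\fR(X_1;\dots;X_n)=\Lambda_k$.
\end{proposition}
\begin{proof}
Put $\theta=2^{-n}$ and
\begin{equation*}
p(\vec e_S)\defeq\sum_{T:\,S\subseteq T\subseteq[n]}(-1)^{|T\setminus S|}\,\theta^{\min(|T|,k)}.
\end{equation*}
If $|S|\ge k$, the sum is $\theta^k$ for $S=[n]$ and zero otherwise. If $|S|<k$, it is at least $\theta^{|S|}(1-2^n\theta)=0$. By inclusion--exclusion, $\sum_{S\supseteq T}p(\vec e_S)=\theta^{\min(|T|,k)}$ for every $T$. Hence $p$ is the law of $k$-wise independent bits of mean $\theta$, and all of them equal one with probability $\theta^k$.

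Let $U=WX_1\cdots X_n$, where $W$ is an independent bit of mean $\delta$. The binary entropy function satisfies $h(x)=x\log(e/x)+O(x^2)$ as $x\downarrow0$, so
\begin{align*}
I(U;X_i)&=h(\delta\theta^k)-\theta\,h(\delta\theta^{k-1})=\delta\theta^k\log(1/\theta)+O(\delta^2),\\
I(U;X^n)&=h(\delta\theta^k)-\theta^kh(\delta)=k\,\delta\theta^k\log(1/\theta)+O(\delta^2).
\end{align*}
Letting $\delta\downarrow0$ shows that every point of the ribbon has $\sum_i\lambda_i\le k$. The reverse inclusion is Theorem \ref{thm:HC}(ii).
\end{proof}

\end{document}
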